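# A Note on the Precise Worst Case of Greedy Set Covering and Domination

Claude

*Autonomous unpublished manuscript*

Parekh described by a recurrence the largest cover that the greedy algorithm can return on an unweighted set covering instance with $N$ elements and optimum $K$. His closed-form bounds for this number differ by $K$. We give a closed form with error $O((\ln K)^{2/3})$, uniformly for $N\ge K\ge2$. It follows that the worst-case ratio on $N$ elements is $\ln N-\ln\ln N+\gamma+\ln2-1+o(1)$, where $\gamma$ is Euler's constant. Slavík's analysis had placed the additive term between $-0.31$ and $0.78$.

We also show that the dominating set problem on undirected graphs attains the set covering worst case whenever $N>K^2$, in place of Parekh's condition $N\ge K^{K+1}$. It comes within one of this worst case when $N$ exceeds a constant multiple of $K^{4/3}$, and the exponent $4/3$ is best possible.

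Keywords: Set Covering, Dominating Sets, Greedy Algorithm, Exponential Sums.
AMS Subject Classification: 68W25, 05C69, 11L07.

An instance of unweighted set covering is a family of sets whose union has $N$ elements. The task is to cover the union with as few members of the family as possible. We write $K$ for this minimum and assume $K\ge2$, the case $K=1$ being trivial. The heuristic *Greedy* repeatedly takes a set containing the most uncovered elements, breaking ties by least index. The number of elements newly covered in an iteration is its *gain*. Let $g(N,K)$ be the largest number of sets that Greedy takes on any such instance, and let $\rho(N)=\max_K g(N,K)/K$.

The classical analyses [1], [4], [5] bound the ratio by the harmonic number $H_d$, where $d$ is the size of the largest set. Parekh [8] characterized $g(N,K)$ by a recurrence, noted that he had no closed form for it, and proved
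$$\log_{K/(K-1)}\frac NK<g(N,K)\le\log_{K/(K-1)}\frac NK+K. \tag{1}$$
The sharpest estimate of the ratio that we know of is due to Slavík [9]:
$$-0.31<\rho(N)-\ln N+\ln\ln N<0.78. \tag{2}$$

To state our results, let
$$h(x)=\int_0^x\frac{dy}{\lceil y\rceil}=H_{\lfloor x\rfloor}+\frac{x-\lfloor x\rfloor}{\lfloor x\rfloor+1},\qquad \varphi(x)=h(x)-\ln x\qquad(x\ge1),$$
and define $E(N,K)$ by
$$g(N,K)=\log_{K/(K-1)}\frac NK+K\varphi\Big(\frac NK\Big)+E(N,K). \tag{3}$$
Our main result, Theorem 2, is that $E(N,K)=O((\ln K)^{2/3})$ uniformly in $N$. This replaces the uncertainty $K$ in (1). For all but an $\varepsilon$ fraction of the values of $K$, the error is bounded in terms of $\varepsilon$ alone, although no constant bounds it for every $K$. Corollary 2.1 shows that the middle term of (2) converges to $\gamma+\ln2-1=0.27036\ldots$, and gives the next term. Theorems 3 and 4 concern dominating sets. All implied constants are absolute, and $A\ll B$ means $A=O(B)$.

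We begin with the recurrence. For integers $n\ge0$ put
$$T(n)=n-\lceil n/K\rceil=\lfloor n(1-1/K)\rfloor .$$
This map is nondecreasing and onto. Let $g(n)$ be the least $t$ with $T^t(n)=0$, and let $a_t$ be the least $n$ with $g(n)=t$. Then $g$ is nondecreasing, $T(a_t)=a_{t-1}$ for $t\ge1$, and $a_t=t$ for $t\le K$. Thus the integer interval
$$B_s=(a_{s-1},a_s]$$
has $\lceil a_s/K\rceil$ elements. We include a short proof of the following known result.

**Theorem 1 (Parekh [8]).** *If the optimum is $K$ and $n$ elements are uncovered, then the next iteration of Greedy leaves at most $T(n)$ uncovered, and at most $g(n)$ iterations remain. Moreover, $g(N,K)=g(N)$ for all $N\ge K$.*

**Proof:** Some set of an optimal cover contains at least $\lceil n/K\rceil$ uncovered elements. Since $T$ is nondecreasing, the upper bounds follow.

Let $t=g(N)$. If $t=K$, every instance attains the bound. Otherwise take the sets $(a_{t-1},N],B_{t-1},\dots,B_1$, followed by the residue classes of $[1,N]$ modulo $K$. No set contains two of $1,\dots,K$, so the optimum is $K$. As $a_{t-1}\le T(N)$, Greedy takes the $t$ intervals in order. ∎

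To evaluate $g(N)$, write $\lambda=\ln\frac K{K-1}$ and $\theta=K-1/\lambda$. The number $1/\lambda$ is the logarithmic mean of $K-1$ and $K$, so it lies between their geometric and arithmetic means. This gives
$$\frac12\le\theta\le\frac12+\frac1{4K}. \tag{4}$$
The function $\varphi$ decreases from $1$ to $\gamma$, and
$$0\le\varphi(x)-\gamma=\int_x^\infty\Big(\frac1y-\frac1{\lceil y\rceil}\Big)dy\le\frac1x. \tag{5}$$

We first reduce to $N\le K^2$. The geometric series argument used here is the one that Odlyzko and Wilf [7] apply, for fixed $K$, to the inverse recurrence $a\mapsto\lceil Ka/(K-1)\rceil$ of the Josephus problem.

**Lemma 1.** *For each $N>K^2$ there is an $n$ with $K\le n\le K^2$ and $|E(N,K)-E(n,K)|\le2$.*

**Proof:** Let $n=T^s(N)$ be the first iterate that is at most $K^2$. Then $n\ge T(K^2+1)=K^2-K$, so $n\ge K$ and $K^2/n\le2$. Each application of $T$ multiplies by $e^{-\lambda}$ and then subtracts less than $1$. Hence $n\le Ne^{-\lambda s}\le n+K$, and
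$$0\le\frac1\lambda\ln\frac Nn-s\le\frac K{\lambda n}\le2.$$
By (5), we also have $0\le K\varphi(n/K)-K\varphi(N/K)\le K^2/n\le2$. Since $g(N)=s+g(n)$, the number $E(N,K)-E(n,K)$ is the second of these quantities minus the first. ∎

Now let $K\le N\le K^2$ and $q=\lceil N/K\rceil$. For $0\le j<q$, write the first iterate of $N$ that is at most $jK$ as $jK-r_j$. Since $T(jK+1)=jK-j$, we have $0\le r_j\le j$. Put
$$x_j=\frac{r_j}{j+1}\in[0,1).$$
The next lemma groups the steps by size. Parekh's Corollary 3.1 does this in a case where every $r_j$ vanishes.

**Lemma 2.** *For $K\le N\le K^2$:*

(a) $g(N)=Kh(N/K)-\sum_{j=1}^{q-1}x_j/j$;

(b) $x_j\equiv x_{j-1}+K/j-x_j/j\pmod 1$ *for* $1\le j<q$;

(c) $\big|E(N,K)+\sum_{j=1}^{q-1}(x_j-\frac12)/j\big|\le\frac12$.

**Proof:** The map $T$ subtracts $j$ exactly on $((j-1)K,jK]$. For $1\le j<q$, the steps of size $j$ lead from $jK-r_j$ to $(j-1)K-r_{j-1}$. Their number is therefore
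$$\frac{K-r_j+r_{j-1}}j=\frac Kj-\frac{x_j}j-x_j+x_{j-1}.$$
This is an integer, which proves (b). The number of steps of size $q$ is $(N-(q-1)K)/q+x_{q-1}$. Adding these counts and using $x_0=0$ gives (a).

By (3), $E(N,K)=g(N)-Kh(N/K)+\theta\ln(N/K)$. The expression inside the absolute value in (c) thus equals
$$\Big(\theta-\frac12\Big)\ln\frac NK-\frac12\Big(H_{q-1}-\ln\frac NK\Big).$$
This is a difference of two numbers in $[0,\frac12]$, by (4) and the inequalities $\ln(N/K)\le H_{q-1}\le1+\ln(N/K)$. ∎

It remains to show that the $x_j$ average about $\frac12$. For $J$ a power of two, define
$$\Delta_J(K)=\max_{K\le N\le K^2}\Big|\sum_{J\le j<\min(2J,q)}\frac{x_j-\frac12}j\Big|,\qquad E^*(K)=\sup_{N\ge K}|E(N,K)|.$$
Note that $\Delta_J(K)=0$ for $J\ge K$. For every power of two $J_0$, Lemmas 1 and 2 give
$$E^*(K)\le3+\tfrac12\ln J_0+\sum_{J\ge J_0}\Delta_J(K), \tag{6}$$
where $J$ runs over powers of two.

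On a short interval, Lemma 2(b) says that $x_j$ is close to a translate of $KH_j$ modulo $1$. Only the translation depends on $N$, and this is why our bounds are uniform. Write $e(x)=e^{2\pi ix}$ and $S_I(F)=\sum_{j\in I}e(FH_j)$.

**Lemma 3.** *Let $M\ge1$ and $1\le L\le J$ be integers. Let $\mathcal I$ consist of the $\lfloor J/L\rfloor$ consecutive intervals of $L$ integers starting at $J$. Then*
$$\Delta_J(K)\ll\frac1M+\frac{ML}J+\frac1J\sum_{I\in\mathcal I}\sum_{m=1}^M|S_I(mK)|.$$

**Proof:** Fix $N$. The range $J\le j<\min(2J,q)$ consists of some members of $\mathcal I$ and fewer than $L$ further integers. The latter contribute $O(L/J)$.

Let $I\in\mathcal I$ lie in this range and have first element $a$. For $j\in I$, Lemma 2(b) gives
$$x_j\equiv(x_a-KH_a)+KH_j-\varepsilon_j\pmod1,\qquad0\le\varepsilon_j\le L/J.$$
Hence $|\sum_{j\in I}e(mx_j)|\le|S_I(mK)|+2\pi mL^2/J$. The Erdős–Turán and Koksma inequalities [3, Chapter 2] give, for any $L$ numbers $x_j\in[0,1)$,
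$$\Big|\sum_j\Big(x_j-\frac12\Big)\Big|\ll\frac LM+\sum_{m=1}^M\frac1m\Big|\sum_je(mx_j)\Big|.$$
Replacing the weight $1/j$ by $1/a$ on $I$ costs $O(L^2/J^2)$. So $I$ contributes
$$\ll\frac L{JM}+\frac{ML^2}{J^2}+\frac1J\sum_{m=1}^M|S_I(mK)|.$$
Summing over at most $J/L$ intervals proves the lemma. ∎

**Lemma 4.** *There is an absolute constant $c\in(0,1]$ such that, for $2\le J\le F$ and every interval $I\subseteq[J,2J]$,*
$$S_I(F)\ll J\exp\big(-c(\ln J)^3/(\ln F)^2\big). \tag{7}$$

**Proof:** Let $f(x)=F\sum_{l\ge1}\big(\frac1l-\frac1{x+l}\big)$, so that $f(j)=FH_j$. For $k\ge1$ and $x\ge1$, comparison with an integral gives
$$4^{-k}F\le\frac Fk\Big(\frac x{x+1}\Big)^k\le\frac{x^k|f^{(k)}(x)|}{k!}=Fx^k\sum_{l\ge1}(x+l)^{-k-1}\le F. \tag{8}$$

We use Vinogradov's estimate in the following form ([2, Theorem 8.25]; see also [6, Lemma 4.1]). Suppose $F\ge J^4$, and a smooth real function $f$ satisfies
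$$4^{-k^3}F\le x^k|f^{(k)}(x)|/k!\le4^{k^3}F$$
on $[J,2J]$ for all $k\ge1$. Then $\sum_{j\in I}e(f(j))$ satisfies the bound (7), with absolute constants. By (8), this settles the case $F\ge J^4$.

If $J\le F<J^4$, choose $k\in\{2,3,4,5\}$ so that $\nu=F/J^k$ lies in $[J^{-3/2},J^{-1/2}]$. By (8), $|f^{(k)}|$ lies between two positive constant multiples of $\nu$ on $[J,2J]$. Under this condition, van der Corput's test [10, Theorems 5.9 and 5.13] gives
$$S_I(F)\ll J\nu^{1/(2^k-2)}+J^{1-2^{2-k}}\nu^{-1/(2^k-2)}\ll J^{59/60}.$$
As $F\ge J$, this implies (7) for any $c\le1/60$. ∎

We can now estimate the error in (3).

**Theorem 2.** *For $K\ge2$, the quantity $E^*(K)=\sup_{N\ge K}|E(N,K)|$ has the following properties:*

(a) $E^*(K)\le\frac12\ln K+3$;

(b) $E^*(K)=O((\ln K)^{2/3})$;

(c) *for $X\ge2$ and $w\ge0$, only $O(Xe^{-w/4})$ integers $K\in[2,X]$ have $E^*(K)>w$;*

(d) $E^*(K)\ge\frac12\ln\ln K-O(1)$ *for infinitely many $K$.*

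**Proof:** (a) Use Lemmas 1 and 2(c), with $|x_j-\frac12|\le\frac12$ and $H_{q-1}\le1+\ln K$.

(b) For $2\le J<K$ put
$$\eta=\exp\Big(-\frac{c(\ln J)^3}{4(\ln K)^2}\Big),\qquad M=\lceil\eta^{-1/4}\rceil,\qquad L=\lceil J\eta^{1/2}\rceil.$$
Since $1/J\le\eta\le1$, we have $M,L\le J$ and $L\le2J\eta^{1/2}$. For $1\le m\le M$ we have $J\le mK\le K^2$, so Lemma 4 gives $S_I(mK)\ll J\eta$. By Lemma 3,
$$\Delta_J(K)\ll\frac1M+\frac{ML}J+\frac{MJ\eta}L\ll\eta^{1/4}.$$
Now apply (6) with $J_0=2$ and $J=2^i$. For an absolute $c'>0$ we get
$$E^*(K)\ll1+\sum_{i\ge1}\exp\big(-c'i^3/(\ln K)^2\big)\ll(\ln K)^{2/3}.$$

(c) For $256\le J\le X$ take $M=\lfloor J^{1/8}\rfloor$ and $L=\lfloor J^{3/4}\rfloor$. If $j\ne j'$ belong to the same $I\in\mathcal I$ and $1\le m\le M$, then
$$\frac{|j-j'|}{2J}\le m|H_j-H_{j'}|\le\frac{ML}J\le\frac12.$$
Expanding the square and summing the geometric series in $K$ gives
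$$\sum_{2\le K\le X}|S_I(mK)|^2\le XL+\sum_{j\ne j'}\frac J{|j-j'|}\ll XL\ln(2L)\ll XL^{4/3}.$$
By the Cauchy–Schwarz inequality and Lemma 3,
$$\sum_{2\le K\le X}\Delta_J(K)\ll X\Big(\frac1M+\frac{ML}J+ML^{-1/3}\Big)\ll XJ^{-1/8}.$$
For $J>X$ the left side is zero.

We may assume $w\ge7$. Let $J_0$ be the largest power of two with $4+\frac12\ln J_0\le w$, so that $J_0\ge256$. If $E^*(K)>w$, the sum in (6) exceeds $1$. The number of such $K\le X$ is therefore $\ll XJ_0^{-1/8}\ll Xe^{-w/4}$.

(d) Take $K=\operatorname{lcm}(1,\dots,z)$ and $N=zK$, with $z\ge2$. All the $r_j$ vanish, so Lemma 2(a) gives $E(N,K)=\theta\ln z\ge\frac12\ln z$. Chebyshev's bound $\ln K\ll z$ completes the proof. ∎

Maximizing over $K$ determines the limiting constant in (2).

**Corollary 2.1.** *As $N\to\infty$,*
$$\rho(N)=\ln N-\ln\ln N+\gamma+\ln2-1+\frac{\ln\ln N}{\ln N}+O\Big(\frac{(\ln\ln N)^{2/3}}{\ln N}\Big).$$
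*The same expansion holds for $g(N,K)/K$ with $K=\lceil\frac12\ln N\rceil$.*

**Proof:** Put $\Lambda=\ln N$, $y=\Lambda/(2K)$ and $\varepsilon=(\ln\Lambda)/\Lambda$. By (3),
$$\frac{g(N,K)}K=\Big(1-\frac\theta K\Big)(\Lambda-\ln K)+\varphi\Big(\frac NK\Big)+\frac{E(N,K)}K.$$
For every $2\le K\le N$, this is at most $\Lambda-\ln\Lambda+\ln y-y+O(1)$, by (4) and Theorem 2(a). For $K=\lceil\Lambda/2\rceil$ it equals $\Lambda-\ln\Lambda+O(1)$. So at a maximizing $K$, the number $y$ lies between two positive absolute constants.

In such a range, (4), (5) and Theorem 2(b) give
$$\frac{g(N,K)}K=\Lambda-\ln\Lambda+\gamma+\ln2+\big[\ln y-(1-\varepsilon)y\big]+O\Big(\frac{(\ln\Lambda)^{2/3}}\Lambda\Big).$$
The bracket is at most $-1-\ln(1-\varepsilon)=-1+\varepsilon+O(1/\Lambda)$. For $K=\lceil\Lambda/2\rceil$ we have $y=1+O(1/\Lambda)$, and the bracket equals $-1+\varepsilon+O(1/\Lambda)$. ∎

We turn to the dominating set problem. The elements are now the nodes of an undirected graph, the sets are the closed neighborhoods $\Gamma(x)$, and the optimum is the domination number. Let $D(N,K)$ be the largest number of nodes that Greedy takes on a graph with $N$ nodes and domination number $K$. Clearly $D(N,K)\le g(N,K)$.

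The following construction keeps Parekh's idea of two partitions, one optimal and one followed by Greedy. The difficulty is that adjacency is symmetric, so each edge added for one node also enlarges the neighborhood of another. We arrange that these extra neighbors are covered while the gains are still large enough to absorb them.

**Lemma 5.** *Let $t\ge K$, $n=a_t$ and $\mu=\lceil n/K\rceil$. Let $R$ be the number of $s\in[1,t]$ with $a_s>n-2K$. Suppose that the integers $u,b,N$ satisfy*
$$1\le u\le K/2,\qquad n+ub\le N\le Kb,\qquad u(b-2)\ge\min(K-u,R),$$
*and that either* (A) $b\ge\mu+2$, *or* (B) $u=1$ *and* $b=\mu+1>K$. *Then $D(N,K)\ge u+t$.*

**Proof:** In both cases $b\ge3$. In case (B) we have $n\le(K-1)(\mu+1)<K\mu$, so $K\nmid n$. This excludes $K=2$, for which $a_t=2^{t-1}$. Hence, in case (B):

- $\mu\ge K\ge3$;
- $[1,n]$ contains $\mu-1=b-2$ multiples of $K$, the largest of which lies in $B_t$;
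- $|B_s|\le b-2$ for $s<t$, because $a_{t-1}\le n-K$.

We build a graph on $[1,N]$ in four steps.

[i] *Blocks.* Partition $(n,N]$ into $A_1,\dots,A_u$ with $|A_1|\ge b$ and $|A_p|=b$ for $p>1$. The *blocks* are $A_1,\dots,A_u,B_t,\dots,B_1$, in this order. Their sizes are nonincreasing. The blocks of size $1$ partition $[1,K]$, and those of size $2$ lie in $(K,2K]$. A node $x\le n$ lies in a block of size at least $\lceil x/K\rceil$.

[ii] *Anchors.* A *class* is a residue class of $[1,n]$ modulo $K$. For $s=t,\dots,1$ in turn, choose an *anchor* $z_s\in B_s$. Take $z_s=a_s$, with two exceptions:

- in case (B), take $z_t=(\mu-1)K$;
- if $|B_s|=2$ and the class of $a_s-1$ has no anchor yet, take $z_s=a_s-1$.

Apart from $z_t$ in case (B), every anchor satisfies
$$\lceil z_s/K\rceil=|B_s|. \tag{9}$$
Each class has an anchor, since $1,\dots,K$ are anchors. At most $K/2$ blocks have size $2$. We can therefore number the classes $C_1,\dots,C_K$ so that, for $p\le u$, the largest anchor of $C_p$ is not in a block of size $2$. In case (B), let $C_1$ be the multiples of $K$. Then (9) holds for all anchors in classes $C_p$ with $p>u$.

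[iii] *Centers and leaders.* For $p\le u$, choose distinct nodes $v_p,y_p\in A_p$. Call the other nodes of $(n,N]$ *spare*. There are at least $u(b-2)$ of them.

For $p>u$, let $v_p$ be the largest anchor of $C_p$. Put $y_p=v_p+2K$ if this is at most $n$, and otherwise let $y_p$ be an unused spare node. At most $\min(K-u,R)$ spare nodes are needed. In either case $y_p$ is not an anchor. Also, for $p>u$,
$$\text{the block containing }y_p\text{ has at least two more nodes than the block containing }v_p. \tag{10}$$
This follows from (9) if $y_p=v_p+2K$. If $y_p$ is spare, it holds because the block containing $v_p$ has size at most $b-2$.

Call $v_1,\dots,v_K$ the *centers*. They lie in distinct blocks. The *leader* of the block containing $v_p$ is $y_p$, and the leader of any other block is its anchor. The leaders are distinct, none is a center, and each lies in the block it leads or in an earlier one.

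[iv] *Edges.* The sets $C_p\cup\{v_p,y_p\}$ are disjoint and have at most $b$ nodes each. As $N\le Kb$, we can distribute the unused spare nodes among them to get a partition $G_1,\dots,G_K$ of $[1,N]$ with all $|G_p|\le b$. Join $v_p$ to every other node of $G_p$. Join each leader to every other node of the block it leads.

Let $B$ be any block, and let $U$ be the union of $B$ and all later blocks. We claim that
$$|\Gamma(x)\cap U|\le|B|\ \text{ for every node }x,\qquad\Gamma(x)\cap U=B\ \text{ if }x\text{ leads }B. \tag{11}$$
Write $\ell(x)$ for the leader of the block containing $x$, and $v(x)$ for the center of the part $G_p$ containing $x$.

*Suppose $x=v_p$.* Since $\ell(v_p)=y_p\in G_p$, we have $\Gamma(x)=G_p$. If $B$ is one of the $A_i$, then $|G_p|\le b\le|B|$. If $B=B_s$, then $|G_p\cap U|=|C_p\cap[1,a_s]|\le|B_s|$.

*Suppose $x$ leads a block $B'$.* Then $\Gamma(x)$ consists of $B'$ and $k\le2$ further nodes, all in blocks of size at least $|B'|+k$. Indeed:

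- If $x=y_p$ with $p\le u$, then $k=0$.
- If $x=y_p$ with $p>u$, the further nodes are $x$ and $\ell(x)$, and (10) applies.
- If $x$ is an anchor in $C_p$, the only further node is $v_p$. For $p\le u$, it lies in a block of size at least $b>\mu$. For $p>u$, we have $v_p\ge x+K$, and (9) applies.

If $U$ contains one of the further nodes, then $|B|\ge|B'|+k=|\Gamma(x)|$. Otherwise $\Gamma(x)\cap U$ is either empty or equal to $B'$, and in the latter case $|B'|\le|B|$. For $B=B'$ we obtain $\Gamma(x)\cap U=B$.

*Suppose $x$ is neither a center nor a leader.* Then $x$ is not an anchor, and $\Gamma(x)=\{x,\ell(x),v(x)\}$. The claim is clear if $|B|\ge3$. It is also clear if $x\notin U$, since then $\ell(x)\notin U$. In the remaining case $U\subseteq[1,\min(n,2K)]$, and $x$ lies in a block $B_s$ of size $2$. There are two possibilities:

- If $x=a_s-1$, its class has an earlier anchor, which is at least $x+K>2K$. So $v(x)\notin U$.
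- If $x=a_s$, then $a_s-1$ is the largest anchor of its class $C_p$. This forces $p>u$, and so $\ell(x)=y_p\notin U$ by (10).

In both cases $|\Gamma(x)\cap U|\le2=|B|$. This proves (11).

Renumber the nodes so that the leaders come first, in block order. By (11), Greedy takes all $u+t$ leaders. The $K$ centers dominate the graph. By (11) with $B=B_K$, no closed neighborhood contains two of the $K$ nodes in blocks of size $1$. The domination number is therefore exactly $K$. ∎

**Theorem 3.** *Let $N\ge K\ge2$.*

(a) *If $N>K^2$, then $D(N,K)=g(N,K)$.*

(b) *In all cases $0\le g(N,K)-D(N,K)\le1+CK^4/N^3$, where $C$ is an absolute constant.*

**Proof:** Let $q=\lceil N/K\rceil$.

(a) Apply Lemma 5 with $u=1$, $b=q>K$ and $t=g(N)-1=g(T(N))$. We have $t\ge K$ because $T(N)\ge K^2-K\ge K$. Also $n\le T(N)=N-b$, so $\mu\le b-1$ and one of (A), (B) holds. Finally $b-2\ge K-1$. The lemma gives $D(N,K)\ge t+1=g(N)$.

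(b) By (a) we may assume $q\le K$. If $q\le12$, the difference is at most $N\le12^4K^4/N^3$. So let $13\le q\le K$, and put
$$b=q+2,\qquad u=\lceil5K/q^2\rceil,\qquad N'=N-ub,\qquad t=g(N').$$
Then $u\le K/2$ and $ub+q\le5K(q+2)/q^2+2q+2\le3K$. Since $g(T(N'))=t-1$, the number $n=a_t$ satisfies
$$N'\ge n>T(N')\ge N'-q>(q-4)K.$$
In particular $t\ge K$. Every block $B_s$ with $a_s>n-2K$ has size at least $q-5\ge q/2$. Hence $R\le1+4K/q\le5K/q\le u(b-2)$. As $\mu\le q$, case (A) of Lemma 5 gives $D(N,K)\ge u+t$.

On the other hand, $T$ subtracts at least $q-3$ from every integer above $N'$. Therefore
$$g(N)\le t+\Big\lceil\frac{ub}{q-3}\Big\rceil=t+u+\Big\lceil\frac{5u}{q-3}\Big\rceil\le t+u+\Big\lceil\frac{50K}{q^3}+\frac12\Big\rceil.$$
Since $\lceil y+\frac12\rceil\le1+2y$ for $y\ge0$, the last term is at most $1+100K^4/N^3$. ∎

By part (a) with $K=\lceil\frac12\ln N\rceil$, the expansion in Corollary 2.1 also gives the worst-case ratio of Greedy on undirected graphs with $N$ nodes. By part (b), $g(N,K)-D(N,K)\le1$ whenever $N^3>CK^4$. To show that the exponent $4/3$ cannot be lowered, we measure the loss that symmetry forces. Let $n_i$ be the number of nodes left uncovered after $i$ iterations.

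**Lemma 6.** *Run Greedy on an undirected graph with domination number $K$, and let $q\ge2$ be an integer. Let $\tau$ be the number of iterations with gain at least $q$, and let $W$ be the set of nodes covered in iterations with gain at least $q+1$. Then*
$$n_\tau\le(q-1)K-\tau+2|W|.$$

**Proof:** Gains are nonincreasing, and every closed neighborhood has at most $q$ nodes outside $W$. At least $\tau-|W|$ of the first $\tau$ chosen nodes lie outside $W$. Each such node $d$ has gain exactly $q$, so it newly covers all of $\Gamma(d)\setminus W$. These sets are therefore disjoint.

Fix a dominating set $v_1,\dots,v_K$, and assign each such $d$ to an index $p$ with $d\in\Gamma(v_p)$. Let $j_p$ be the number of nodes assigned to $p$. Let $w_p$ be the number of nodes of $\Gamma(v_p)$ still uncovered after $\tau$ iterations. Then $w_p\le q-1$ and $w_p\le q-j_p$.

If $v_p\notin W$, disjointness gives $j_p\le1$. If moreover a node $d$ is assigned to $p$, then $w_p\le q-2$: either $d=v_p$ and $w_p=0$, or $d$ covers the two nodes $d,v_p$ of $\Gamma(v_p)\setminus W$. Thus $w_p\le q-1-j_p$ whenever $v_p\notin W$. Summing over $p$ gives
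$$n_\tau\le\sum_pw_p\le(q-1)K-(\tau-|W|)+|W|.\qquad∎$$

**Theorem 4.** *Let $K\ge2$ and $q\ge2$ be integers.*

(a) *If $N=qK$, then $g(N,K)-D(N,K)\ge K^4/(4N^3)-2$.*

(b) *If $q(q+1)\le K$, then $D(N,K)<g(N,K)$ for some $N\in[qK-q,qK]$.*

**Proof:** (a) Consider a run of length $D(N,K)$, with $\tau$ and $W$ as in Lemma 6. Put
$$Y_1=N-\tau q-n_\tau,\qquad Y_2=\max(0,\tau-\lceil K/q\rceil).$$
A gain $m\ge q+1$ contributes $m-q\ge m/(q+1)$ to $Y_1$, so $|W|\le(q+1)Y_1$. Lemma 6 then gives $K\le(q-1)\tau+(2q+3)Y_1$. Using $\tau\le Y_2+K/q+1$, we obtain
$$K/q-(q-1)\le4q(Y_1+Y_2).$$
Hence $j=\lfloor(Y_1+Y_2)/q\rfloor$ is at least $K/(4q^3)-2$. If $j=0$ there is nothing more to prove, so let $j\ge1$.

Starting from $N$, the first $\lceil K/q\rceil$ applications of $T$ subtract $q$, and later ones subtract at most $q-1$. So $T^\tau(N)\ge n_\tau+Y_1+Y_2\ge n_\tau+jq$. Each of the next $j$ applications therefore starts from a positive number, and $T^{\tau+j}(N)\ge n_\tau$. By Theorem 1,
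$$g(N)\ge\tau+j+g(n_\tau)\ge D(N,K)+j.$$

(b) Let $N=a_t$ be the largest of the $a_s$ not exceeding $qK$. Then $N\ge T(qK+1)=qK-q$. Suppose that a run on a graph with these parameters has length $t$. Theorem 1 gives both $n_i\le T^i(N)=a_{t-i}$ and $g(n_i)\ge t-i$. Hence $n_i=T^i(N)$ for all $i$.

In Lemma 6 we then have $W=\emptyset$ and $\tau\ge(K-q)/q\ge q$, so $n_\tau\le(q-1)K-q$. But $n_{\tau-1}>(q-1)K$, which gives $n_\tau=T(n_{\tau-1})\ge(q-1)K-(q-1)$, a contradiction. ∎

Two quantities are not determined here. The maximal order of $E^*(K)$ lies between $\ln\ln K$ and $(\ln K)^{2/3}$. The largest $N$ for which $D(N,K)\ne g(N,K)$ lies between $(1-o(1))K^{3/2}$ and $K^2$.
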